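# Distributed Augmented Lagrangian Algorithms: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of the linear rates of Jakovetić, Moura, and Xavier for distributed augmented Lagrangian methods with Jacobi or gradient inner iterations. It consists of one lemma on the inner iterations and three uses of a scalar Cauchy–Schwarz inequality. It recovers their bounds with the same constant, and shows that the number of inner iterations need not depend on the network.**

*Index Terms*— **augmented Lagrangian, distributed optimization, linear convergence, Lyapunov function.**

## I. Introduction

Distributed augmented Lagrangian (AL) methods minimize a sum of costs held by the nodes of a network. They alternate $\tau$ inner updates of the primal variables with one update of the dual variables. For smooth, strongly convex costs, Jakovetić, Moura, and Xavier [1, Theorems 1 and 2] give explicit linear rates for two such methods, with nonlinear Jacobi (NJ) and with gradient inner updates.

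Our contribution is a simpler proof of both theorems. The only earlier proof that we know is in [2]. It studies a nonlinear saddle point system, derives coupled recursions for the primal and dual errors, and then specializes to each inner method. Its main step is a spectral estimate for the exact dual iteration, whose matrix mixes the Laplacian with an inverse Hessian.

We dispense with that step by writing the *inexact* dual update as an average,
$$u^+=(I-aL)\,u+aL\,z.$$
Here $u$ is the scaled dual error, $L$ is the Laplacian, $a\le1$ is the scaled step-size, and $z$ is the sum of $u$ and the new primal error. Bounding $z$ does not involve the connectivity of the network. Bounding the average does not involve the costs, and is a scalar computation. This separation also strengthens the result: the algebraic connectivity drops out of the condition on $\tau$.

We now relate the argument to earlier work. From [2] we keep the comparison of the inner iterates with the exact minimizer of the AL, the use of averaged Hessians, and the weighting of the dual error by inverse Laplacian eigenvalues. Reference [3] has a short proof, with a quadratic Lyapunov function of the same shape as ours, for a single gradient step per dual update. It does not cover $\tau>1$ or NJ updates. Reference [4] allows several primal steps but freezes the gradient during them, while [5], [6] analyze accelerated inexact dual methods. For linear saddle point systems, Lyapunov functions whose primal weight is of the order of the inner accuracy go back to [7]; see [8] for improved convergence results. Measuring a relaxed iteration in a norm weighted by the inverse relaxation parameters is familiar from block-coordinate methods, e.g., [9]. Network-independent parameter conditions are known for other algorithms, e.g., [10].

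Sections II and III recall the model and the algorithms. Section IV states the result, Section V proves it, and Section VI concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, $\mathbf 1$ is the all-ones vector, and $\otimes$ is the Kronecker product.

## II. Problem model

Both parts of the model are those of [1].

### A. Communication model

**Assumption 1** The $N\ge2$ nodes communicate over a simple, undirected, connected graph.

**Weights.** The matrix $W$ is symmetric, stochastic, and positive definite, and its positive off-diagonal entries correspond exactly to the edges. The Laplacian $\mathcal L:=I-W$ then has its kernel spanned by $\mathbf 1$. Its other eigenvalues lie in $[\lambda_2,1]$, where $\lambda_2>0$, the smallest of them, is the algebraic connectivity.

### B. Optimization model

Node $i$ holds a cost $f_i:\mathbb R^d\to\mathbb R$.

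**Assumption 2** Each $f_i$ is twice continuously differentiable, and $h_{\min}I\preceq\nabla^2f_i(x)\preceq h_{\max}I$ for all $x$, where $0<h_{\min}\le h_{\max}<\infty$.

The nodes seek the unique minimizer $x^\star$ of $\sum_if_i$. We write $\gamma:=h_{\max}/h_{\min}$.

## III. Algorithms

Stack the nodes' primal and dual variables into $x,\eta\in\mathbb R^{Nd}$, and let
$$F(x):=\sum_{i=1}^Nf_i(x_i),\qquad L:=\mathcal L\otimes I.$$
The neighborhood averages $\overline x_i$ of [1] are the blocks of $(I-L)x$. The parameters are a dual step-size $\alpha>0$, a penalty $\rho\ge0$, and an integer $\tau\ge1$. Initially, $\eta(0)=0$ and $x_1(0)=\dots=x_N(0)$.

Outer iteration $k$ obtains $x(k+1)$ from $x(k)$ by $\tau$ inner steps $x\mapsto x'$, and then sets
$$\eta(k+1)=\eta(k)+\alpha L\,x(k+1).\tag{1}$$

**NJ primal updates.** Node $i$ takes for $x_i'$ the minimizer over $v$ of $f_i(v)+(\eta_i(k)-\rho\overline x_i)^\top v+\frac\rho2\|v\|^2$. Equivalently,
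$$\nabla F(x')+\rho x'=\rho(I-L)x-\eta(k).\tag{2}$$

**Gradient primal updates.** With a step-size $0<\beta\le1/(h_{\max}+\rho)$,
$$x'=x-\beta\big(\nabla F(x)+\rho Lx+\eta(k)\big).\tag{3}$$

## IV. Linear convergence rates

Let $\omega:=\rho/(\rho+h_{\min})$ for NJ updates, and $\omega:=1-\beta h_{\min}$ for gradient updates. Set
$$\xi:=\omega^\tau,\qquad a:=\frac{\alpha}{h_{\min}},\qquad\kappa:=\frac{h_{\min}}{\rho+h_{\max}}\le1.$$
As in [1], let $D_x:=\|x_1(0)-x^\star\|$ and $D_\eta:=\big(\frac1N\sum_i\|\nabla f_i(x^\star)\|^2\big)^{1/2}$.

**Theorem 1 (AL with NJ or gradient updates)** *Let Assumptions 1 and 2 hold, and run either algorithm of Section III with*
$$\alpha\le h_{\min},\qquad\xi<\kappa/3.\tag{4}$$
*Then*
$$r:=\max\Big\{\frac12+\frac32\,\xi,\ \ 1-a\lambda_2(\kappa-3\xi)\Big\}<1,\tag{5}$$
*and, for every node $i$ and every $k\ge0$,*
$$\|x_i(k)-x^\star\|\le r^kC,\qquad C:=\sqrt N\max\Big\{D_x,\ \frac{2D_\eta}{\sqrt{\lambda_2}\,h_{\min}}\Big\}.\tag{6}$$

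We draw two consequences. First, Theorem 1 contains Theorems 1 and 2 of [1]. In our notation, these assume $\alpha\le h_{\min}$ and $\xi<\lambda_2\kappa/3$, and assert (6) with $r$ replaced by
$$r_0:=\max\Big\{\frac12+\frac32\,\xi,\ \ 1-a(\lambda_2\kappa-3\xi)\Big\}.$$
Their hypothesis visibly gives $r_0<1$. Because $\lambda_2\le1$, it also implies (4), and $r\le r_0$.

Second, the nodes can meet (4) without knowing $\lambda_2$. Take $\alpha=\rho=h_{\min}$, $\beta=1/(h_{\max}+\rho)$, and
$$\tau=\left\lceil\frac{\log(6(\gamma+1))}{\log(1/\omega)}\right\rceil.$$
Then $\xi\le\kappa/6$, so $r\le1-\frac{\lambda_2}{2(\gamma+1)}$. The rate per communication is therefore $r^{1/\tau}\le1-\frac{\lambda_2}{2(\gamma+1)\tau}$, with $\tau$ depending on $\gamma$ alone. For gradient updates, this removes the term $\log(\lambda_2^{-1})$ from the rate in [1].

## V. Proof of Theorem 1

That $r<1$ is immediate from (4). Let $x^\bullet:=\mathbf 1\otimes x^\star$, and define
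$$e(k):=x(k)-x^\bullet,\qquad u(k):=\frac{\eta(k)+\nabla F(x^\bullet)}{h_{\min}}.$$
When $k$ is fixed we omit it, and mark quantities at $k+1$ with a superscript $+$. Put $z:=u+e^+$. Since $Lx^\bullet=0$, update (1) reads
$$u^+=u+aLe^+=(I-aL)\,u+aL\,z.\tag{7}$$
Subsection V-A bounds $e^+$ and $z$, and Subsection V-B treats the average (7).

### A. Inner iterations

**Lemma 2** *For both algorithms,*
$$\|e^+\|\le(1-\xi)\|u\|+\xi\|e\|,\tag{8}$$
$$\|z\|\le(1-\kappa+\xi)\|u\|+\xi\|e\|.\tag{9}$$

*Proof:* Let $g(x):=\nabla F(x)+\rho Lx+\eta(k)$ be the gradient of the AL, and note that $g(x^\bullet)=h_{\min}u$. Averaging the Hessian over a segment gives $g(x)-g(w)=H(x-w)$, where $H=H(x,w)$ is symmetric with eigenvalues in $[h_{\min},h_{\max}+\rho]$.

For any point $w$, steps (2) and (3) can be written, respectively, as
$$\nabla F(x')-\nabla F(w)+\rho(x'-w)=\rho(I-L)(x-w)-g(w),$$
$$x'-w=(I-\beta H)(x-w)-\beta g(w).$$
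In the first line, the left side has norm at least $(h_{\min}+\rho)\|x'-w\|$ by strong convexity, and $\|I-L\|\le1$. In the second, $\|I-\beta H\|\le1-\beta h_{\min}$. Either way,
$$\|x'-w\|\le\omega\|x-w\|+(1-\omega)\|g(w)\|/h_{\min}.$$
After $\tau$ steps,
$$\|x(k+1)-w\|\le\xi\|x(k)-w\|+(1-\xi)\|g(w)\|/h_{\min}.\tag{10}$$
The choice $w=x^\bullet$ gives (8).

Next let $w=x^\bullet+y$ be the minimizer of the strongly convex AL, so that $0=g(w)=h_{\min}u+Hy$. The eigenvalues of $h_{\min}H^{-1}$ lie in $[\kappa,1]$, hence $\|y\|\le\|u\|$ and $\|u+y\|\le(1-\kappa)\|u\|$. By (10), $\|e^+-y\|\le\xi\|e-y\|$. Therefore
$$\|z\|\le\|u+y\|+\|e^+-y\|\le(1-\kappa)\|u\|+\xi\big(\|e\|+\|u\|\big).\qquad\blacksquare$$

### B. Outer iterations

The range of $L$ consists of the vectors whose $N$ blocks sum to zero. It contains $u(0)$ because $\sum_i\nabla f_i(x^\star)=0$, and so, by (7), it contains every $u(k)$. Take an orthonormal basis of this range made of eigenvectors of $L$, with eigenvalues $\ell_j\in[\lambda_2,1]$. Write $\hat v_j$ for the inner product of a vector $v$ with the $j$-th basis vector. Then
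$$S:=\sum_j\hat u_j^2/\ell_j\qquad\text{satisfies}\qquad\lambda_2S\le\|u\|^2\le S.\tag{11}$$

**Contraction.** We show that $V:=S+a\xi\|e\|^2$ satisfies $V^+\le r^2V$. To do so, we square each of (7), (9), and (8) by means of
$$(ps+qt)^2\le(p+q)(ps^2+qt^2),\qquad p,q\ge0,\tag{12}$$
whose two sides differ by $pq(s-t)^2$.

Let $\theta:=1-\kappa+3\xi\in[0,1)$, so that $1-a\lambda_2(1-\theta)\le r$. (If $\theta=0$, then $z=0$ by (9), and quotients by $\theta$ are read as zero.)

By (7), $\hat u_j^+=(1-a\ell_j)\,\hat u_j+a\ell_j\theta\,(\hat z_j/\theta)$. The two weights are nonnegative, and their sum is $1-a\ell_j(1-\theta)\le r$. Apply (12), divide by $\ell_j$, and sum over $j$:
$$S^+\le r\big(S-a\|u\|^2+a\|z\|^2/\theta\big).\tag{13}$$
By (9), $\|z\|\le(\theta-2\xi)\|u\|+2\xi\,(\|e\|/2)$. The weights sum to $\theta$, so
$$\|z\|^2/\theta\le(\theta-2\xi)\|u\|^2+\tfrac12\xi\|e\|^2.\tag{14}$$
By (8), $\|e^+\|\le\frac12\,(2\|u\|)+\xi\|e\|$. The weights sum to $\frac12+\xi\le r$, so
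$$\|e^+\|^2\le r\big(2\|u\|^2+\xi\|e\|^2\big).\tag{15}$$

Insert (14) into (13), and add $a\xi$ times (15). The terms $\pm2ra\xi\|u\|^2$ cancel, leaving
$$V^+\le r\Big(S-a(1-\theta)\|u\|^2+\big(\tfrac12+\xi\big)\,a\xi\|e\|^2\Big)\le r^2V.$$
The last step uses $\|u\|^2\ge\lambda_2S$ and the definition of $r$.

**The constant.** We have $\|e(0)\|=\sqrt N D_x\le C$ and, by (11), $S(0)\le ND_\eta^2/(\lambda_2h_{\min}^2)\le C^2/4$. Thus $V(0)\le(\frac14+\xi)C^2\le(\frac12+\xi)^2C^2$, and
$$\|u(k)\|\le\sqrt{V(k)}\le\big(\tfrac12+\xi\big)r^kC.$$
If $\|e(k)\|\le r^kC$, then (8) gives
$$\|e(k+1)\|\le\Big((1-\xi)\big(\tfrac12+\xi\big)+\xi\Big)r^kC=\big(\tfrac12+\tfrac32\xi-\xi^2\big)r^kC\le r^{k+1}C.$$
By induction, $\|e(k)\|\le r^kC$ for all $k$. Since $x_i(k)-x^\star$ is a block of $e(k)$, this proves (6). $\blacksquare$

## VI. Conclusion

Writing the dual update as an average reduces both theorems of [1] to one lemma and a scalar inequality. The same argument gives a rate at least as good, under a condition on the inner iterations that is free of network parameters. We have not treated the randomized methods or the general inner solvers of [2], which lie outside the theorems of [1].

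## References

[1] D. Jakovetić, J. M. F. Moura, and J. Xavier, "Distributed augmented Lagrangian algorithms: Convergence rate," in *IEEE Global Conference on Signal and Information Processing*, 2013.

[2] D. Jakovetić, J. M. F. Moura, and J. Xavier, "Linear convergence rate of a class of distributed augmented Lagrangian algorithms," *IEEE Trans. Autom. Contr.*, vol. 60, no. 4, 2015; arXiv:1307.2482.

[3] S. A. Alghunaim and A. H. Sayed, "Linear convergence of primal-dual gradient methods and their performance in distributed optimization," 2019, arXiv:1904.01196.

[4] F. Mansoori and E. Wei, "A general framework of exact primal-dual first order algorithms for distributed optimization," 2019, arXiv:1903.12601.

[5] Y. Arjevani, J. Bruna, B. Can, M. Gürbüzbalaban, S. Jegelka, and H. Lin, "IDEAL: Inexact DEcentralized Accelerated Augmented Lagrangian method," 2020, arXiv:2006.06733.

[6] Y. Liu, Y. Sun, and W. Yin, "Decentralized learning with lazy and approximate dual gradients," 2020, arXiv:2008.01748.

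[7] J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, "Analysis of the inexact Uzawa algorithm for saddle point problems," *SIAM J. Numer. Anal.*, vol. 34, no. 3, pp. 1072–1092, 1997.

[8] Q. Hu and J. Zou, "Two new variants of nonlinear inexact Uzawa algorithms for saddle-point problems," *Numer. Math.*, vol. 93, pp. 333–359, 2002.

[9] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping II: Mean-square and linear convergence," 2017, arXiv:1704.08083.

[10] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Sig. Process.*, vol. 67, no. 17, 2019.
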